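# THE ITERATION COMPLEXITY OF WORKING SET METHODS FOR INEQUALITY CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A working set method sees the values of all $m$ constraints but differentiates at most $s$ of them per iteration. We determine how many iterations it needs to reach an $\epsilon$-Fritz John point from a feasible start. The functions may be nonconvex, their gradients are $L$-Lipschitz, and the initial objective gap is at most $\Delta$. The bounds are worst case over all dimensions, arithmetic and dimension-independent numbers of function values are not charged, and $\Lambda=L\Delta/\epsilon^2$ is at least a constant times $m^{1/3}$. For deterministic methods the answer is $\Theta(\Lambda m/s)$. For randomized methods that stay in the span of the observed gradients it is $\Lambda(m^{2/3}/s+(m/s)^{2/5})$, up to a factor polylogarithmic in $m$. For general randomized methods it is $\Theta(\Lambda(m^{2/3}/s+1))$. In this model, therefore, working sets of size of order $m^{2/3}$ are necessary and sufficient to match the iteration count of methods that use the whole Jacobian. All upper bounds are attained by feasible descent methods.

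**Key words.** working set, feasible method, nonconvex optimization, oracle complexity, lower bounds, randomization

**AMS subject classifications.** 90C30, 90C60, 65K10

## 1. Introduction.

This paper concerns the problem

$$\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m,$$

in $\mathbb R^n$, with feasible set $\mathcal F$. Two hypotheses are in force throughout.

*Assumption A1.* The gradients of $f,g_1,\dots,g_m$ are $L$-Lipschitz on $\mathbb R^n$.

*Assumption A2.* A point $x^1\in\mathcal F$ with $f(x^1)-\inf_{\mathcal F}f\le\Delta$ is given.

Let $Y$ be the unit simplex indexed by $0,\dots,m$. A point $x\in\mathcal F$ is an *$\epsilon$-Fritz John* ($\epsilon$-FJ) point if some $y\in Y$ satisfies

$$\Big\|y_0\nabla f(x)+\sum_{i=1}^my_i\nabla g_i(x)\Big\|\le\epsilon,\qquad-\sum_{i=1}^my_ig_i(x)\le\epsilon^2/L.\tag{1.1}$$

A feasible point that satisfies the KKT conditions with these tolerances is an $\epsilon$-FJ point. Conversely, when $y_0$ is bounded away from zero, division by $y_0$ gives an approximate KKT point.

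The feasible QP-free methods of Panier, Tits, and Herskovits [13] and Qi and Qi [15] put every constraint gradient into every subproblem. Yang, Li, and Qi [20] kept only the constraints in a small *working set*. Their experiments took more iterations than a feasible SQP method, which they attributed to the incomplete information in the subproblems, and they expected the exchange to pay off for large $m$. Working sets are also used to save gradient evaluations [17, 21]. This matters, for example, when one simulation returns all constraint values but each gradient needs its own adjoint solve.

We ask how many extra iterations a small working set must cost. With the whole Jacobian, $O(\epsilon^{-2})$ iterations suffice; see, e.g., [2]. This amounts to $O(m\epsilon^{-2})$ constraint gradients. Switching subgradient methods use one constraint at a time and take $O(\epsilon^{-4})$ iterations under further hypotheses [6]. The lower bounds $\Omega(\epsilon^{-2})$ for unconstrained problems [3] and for projection oracles [22] do not involve $m$. To our knowledge, the dependence on $m$ and on the size of the working set has not been determined.

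We use the following model. A method knows $n,m,s,L,\Delta,\epsilon,x^1$ and makes two kinds of queries.

- An *evaluation* at a point $x$ returns $f(x)$ and all $g_i(x)$.
- An *iteration* specifies a point $x$ and a working set $A$ with $|A|\le s$. It returns $\nabla f(x)$ and $\nabla g_i(x)$, $i\in A$.

Only iterations are counted. The number of evaluations must be bounded independently of $n$, since otherwise differences would reproduce the Jacobian. A *span method* is a possibly randomized method whose query points and output lie in $x^1$ plus the span of the gradients already received.

Let $N_{\rm det}$, $N_{\rm span}$, and $N_{\rm ran}$ be the least numbers of iterations within which a deterministic method, a span method, and a general randomized method can output an $\epsilon$-FJ point. Success is required with probability at least $2/3$ on every problem satisfying A1 and A2, in every dimension.

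**THEOREM 1.1.** *There is an absolute constant $C$ such that, for $1\le s\le m$ and $\Lambda:=L\Delta/\epsilon^2\ge Cm^{1/3}$, the following statements hold.*

(i) $N_{\rm det}=\Theta(\Lambda m/s)$.

(ii) *With $U:=m^{2/3}/s+(m/s)^{2/5}$, we have $N_{\rm span}=\Omega(\Lambda U)$ and $N_{\rm span}=O(\Lambda U\ln^3(2m))$.*

(iii) $N_{\rm ran}=\Theta(\Lambda(m^{2/3}/s+1))$.

*The upper bounds are attained with feasible iterates and nonincreasing objective values. The method for* (ii) *uses $O(1)$ evaluations per iteration.*

Within this model, the theorem has the following consequences.

- No deterministic working set rule improves the worst-case order of the total number of constraint gradients.
- Random working sets reduce this total from order $\Lambda m$ to order $\Lambda m^{2/3}$, and no further.
- For span methods, up to logarithms, the iteration count falls in proportion to $1/s$ until $s=m^{4/9}$, and more slowly afterwards.
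- A span method needs $s=\Omega(m)$ to finish in $O(\Lambda)$ iterations. With evaluations in random directions, $s$ of order $m^{2/3}$ is necessary and sufficient.

The rule in [20] computes its selection threshold from the whole Jacobian, so it lies outside the model. For span methods, however, we prove the bound $\Omega(\Lambda m^{2/3}/s)$ even when the working sets are chosen with complete knowledge of the problem.

Several of our tools have precedents. The outer iteration is a method of centers [14]. Periodically stored gradients give the exponent $2/3$ for nonconvex finite sums [1, 16]. There it can be lowered to $1/2$ [5], whereas (iii) shows that for constraints it cannot. Our direction subproblem is a matrix game. For games accessed by exact matrix-vector products, the accuracy exponent $2/3$ is due to Kornowski and Shamir [10] (lower bound) and Karmarkar, O'Carroll, and Sidford [9] (upper bound). We borrow from [9] the use of low-rank models and of several proximal centers. Our setting also contains a known matrix of arbitrary norm, and only sampled rows are available in place of transposed products. The lower bounds use hidden chains and random rotations [3, 19], and the stretching of a chain by linear constraints [18]. We add a clock variable that lets the same constraints serve many links of the chain.

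Section 2 states the algorithm, and section 3 proves the upper bounds. Section 4 proves the lower bounds and treats bounded constraint gradients. Section 5 discusses the scope of the results.

Norms are Euclidean unless marked otherwise. The letter $C$ and the asymptotic notation hide absolute constants only. Square roots of vectors are taken componentwise. We write $\mathrm{KL}(y,y')=\sum_iy_i\ln(y_i/y_i')$ and recall that $\mathrm{KL}(y,y')\ge\|\sqrt y-\sqrt{y'}\|^2$ on $Y$.

## 2. Algorithm.

Replacing each problem function $h$ by $(L/\epsilon^2)h(\epsilon x/L)$, we assume in sections 2 and 3 that $L=\epsilon=1$ and $\Delta=\Lambda$. At a feasible point $x$, put

$$c_0=0,\qquad a_0=\nabla f(x),\qquad c_i=g_i(x),\qquad a_i=\nabla g_i(x)\quad(i\ge1),$$

$$\psi(d)=\max_{0\le i\le m}\{c_i+\langle a_i,d\rangle\},\qquad\psi^*=\psi(d^*)=\min_{\|d\|\le1}\psi(d).$$

Call a direction $d$ *useful* if $\|d\|\le2$ and $\psi(d)\le-1/2$.

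**ALGORITHM 2.1.**

*Parameters.* $R=\lceil192\Lambda\rceil$ and an integer $t$ with $1\le t\le\min\{R,2m\}$.

*Data.* $x^1\in\mathcal F$. Set $r:=1$.

*Step 1.* If $t$ divides $r-1$, spend $\lceil m/s\rceil$ iterations to store $\tilde a_i:=\nabla g_i(x^r)$, $i=1,\dots,m$.

*Step 2.* Compute a direction $d$ at $x=x^r$ by Procedure 2.2 or 2.3.

*Step 3.* If $\|d\|\le2$, $x^r+d/8\in\mathcal F$, and $f(x^r+d/8)\le f(x^r)-1/32$, set $x^{r+1}:=x^r+d/8$. Otherwise set $x^{r+1}:=x^r$.

*Step 4.* If $r<R$, increase $r$ by one and go to Step 1. Otherwise output one of $x^1,\dots,x^R$, chosen uniformly.

Both procedures obtain $a_0$ in their first iteration and set $\tilde a_0=a_0$. Steps have length at most one, so A1 gives

$$\|a_i-\tilde a_i\|\le t,\qquad i=0,\dots,m.\tag{2.1}$$

Also, for any $v$, one difference quotient gives all the numbers $\langle a_i,v\rangle$ to any prescribed accuracy.

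In the first procedure we divide $c$, all $a_i$, and all $\tilde a_i$ by $t$, keeping their names. Let $D$ and $\tilde D$ have rows $a_i^T$ and $\tilde a_i^T$. The rows $e_i^T$ of $E=D-\tilde D$ then have norm at most one. To *sample from* $y\in Y$ means to draw $s$ independent indices with law $y$ and to average the corresponding $e_i$. This takes one iteration, whose working set consists of the nonzero indices drawn.

**PROCEDURE 2.2** (sampling).

*Parameters.* $K=2^J$, $\ \Gamma=(J+1)\ln(m+1)+3$, $\ \theta=(192(J+1))^{-1/2}$, $\ \bar\eta=(s\Gamma/(K+1))^{1/2}$.

*Step 1.* Let $d^0=p^0=0$ and $q^0=0$, and let $y^k$ be uniform for $k\le0$. Sample $v^0$ from $y^0$ and put $S_1=\operatorname{span}\{v^0\}$.

*Step 2.* For $k=1,\dots,K$, do the following.

(i) Let $P_k$ and $Q_k$ be the orthogonal projectors onto $S_k$ and $S_k^\perp$, and put $D_k=\tilde D+EP_k$. For $\eta>0$, let $(d(\eta),y(\eta))$ be the saddle point over $\|d\|\le1$, $y\in Y$ of

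$$\eta\langle y,c+D_kd\rangle+\langle p^{k-1},d\rangle+\langle q^{k-1},y\rangle+\tfrac12\|d-d^{k-1}\|^2-\sum_{j=0}^J2^{-j}\,\mathrm{KL}(y,y^{k-2^j}).$$

Define $\sigma(\eta)\ge0$ by $\sigma(\eta)^2=\|d(\eta)-d^{k-1}\|^2+\|\sqrt{y(\eta)}-\sqrt{y^{k-1}}\|^2$.

(ii) If $\bar\eta\sigma(\bar\eta)\le\theta$, take $\eta_k=\bar\eta$. Otherwise take $\eta_k\in(0,\bar\eta)$ with $\eta_k\sigma(\eta_k)=\theta$. Let $d^k,y^k,\sigma_k$ be the values at $\eta_k$.

(iii) Sample $v^k$ from $y^k$ and set

$$p^k=\eta_kQ_kv^k,\qquad q^k=\eta_kEQ_kd^k,\qquad S_{k+1}=S_k+\operatorname{span}\{d^k,v^k\}.$$

*Step 3.* Return $\bar d=\sum_k\eta_kd^k/\sum_k\eta_k$.

The second procedure uses the undivided data.

**PROCEDURE 2.3** (probing).

*Step 1.* Obtain $a_0$. Let $S=\operatorname{span}\{\tilde a_0,\dots,\tilde a_m\}$, and write $a_i=a_i'+b_i$ with $a_i'\in S$ and $b_i\perp S$. By differences along an orthonormal basis of $S$, compute $\hat a_i$ with $\|\hat a_i-a_i'\|\le1/100$.

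*Step 2.* Draw $\lceil Ct^4\ln(2m)\rceil$ independent uniform sign vectors $\chi$. Compute all $\langle b_i,\chi\rangle$ by a difference along the projection of $\chi$ onto $S^\perp$. Let $H_{ij}$ be the average of $\langle b_i,\chi\rangle\langle b_j,\chi\rangle$.

*Step 3.* Look for $d'\in S$ with $\|d'\|\le1$, and for $\beta\ge0$ with $\sum_j\beta_j\le8$ and at most $64t^2$ nonzero entries, such that

$$\max_i\{c_i+\langle\hat a_i,d'\rangle-(H\beta)_i\}\le-\tfrac34,\qquad\|d'\|^2+\beta^TH\beta\le2.\tag{2.2}$$

If there is no such pair, return $0$. Otherwise obtain the gradients indexed by the support of $\beta$ and return $d=d'-\sum_j\beta_jb_j$.

*Remarks.* (i) The saddle function in Procedure 2.2 is strongly convex-concave. Hence $\sigma$ is continuous and bounded, and $\eta_k$ exists. The step rule follows Monteiro and Svaiter [11], the delayed corrections $p^k,q^k$ follow optimistic methods [7], and sampling by multipliers appears in [4].

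(ii) Procedure 2.2 needs $E$ only on an orthonormal basis of $S_{k+1}$, which costs at most two new evaluations for each $k$. The vector $d^k$ is a multiple of $d^{k-1}-p^{k-1}-\eta_kD_k^Ty^k$. Thus Algorithm 2.1 with this procedure is a span method.

## 3. Global convergence.

We first reduce the analysis to the computation of useful directions.

**LEMMA 3.1.** *If $\psi^*\ge-1$, then $x$ is a 1-FJ point. Every useful direction is accepted in Step 3 of Algorithm 2.1. If Step 2 returns a useful direction with conditional probability at least $1/2$ whenever $\psi^*<-1$, then the output is a 1-FJ point with probability at least $2/3$.*

*Proof.* The minimax theorem gives
$$-\psi^*=\min_{y\in Y}\Big\{\Big\|\sum_iy_ia_i\Big\|-\langle y,c\rangle\Big\}.$$
Since $c\le0$, the first assertion follows. For a useful $d$, the inequality $c\le0$ gives $\psi(d/8)\le-1/16$. The Taylor remainders are at most $\frac12\|d/8\|^2\le1/32$, so $d$ is accepted.

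By A2, at most $32\Lambda$ steps are accepted. The expected number of indices $r$ with $\psi^*<-1$ is therefore at most $64\Lambda\le R/3$. ∎

In the next two results the data are divided by $t$, as in Procedure 2.2. Put $w_i=\max_{0\le k\le K}y_i^k$ and $\|q\|_w^2=\sum_iw_iq_i^2$, and let

$$V=\frac12\sum_{k=1}^K\|d^k-d^{k-1}\|^2+\sum_{j=0}^J2^{-j}\sum_{k=1}^K\big\|\sqrt{y^k}-\sqrt{y^{k-2^j}}\big\|^2.$$

Note that $\sum_k\sigma_k^2\le2V$. The following lemma shows that $V$ limits how widely the multipliers can spread over the constraints.

**LEMMA 3.2.** $\ \sum_iw_i\le2+2(J+1)V$.

*Proof.* Fix $i$, write $\alpha_k=\sqrt{y_i^k}$, and put $V_{ij}=2^{-j}\sum_{k=1}^K(\alpha_k-\alpha_{k-2^j})^2$. Fix $k\le K$, and let $\bar\alpha_j$ be the average of $\alpha_{k-l}$ over $0\le l<2^j$. Then

$$\bar\alpha_j-\bar\alpha_{j+1}=2^{-j-1}\sum_{0\le l<2^j}(\alpha_{k-l}-\alpha_{k-l-2^j}),\qquad\bar\alpha_J-\alpha_0=2^{-J}\sum_{0\le l<K}(\alpha_{k-l}-\alpha_{k-l-K}).$$

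By the Cauchy–Schwarz inequality, the squares of these quantities are at most $V_{ij}$ and $V_{iJ}$, respectively. Since $\bar\alpha_0=\alpha_k$, we get $(\alpha_k-\alpha_0)^2\le(J+1)\sum_jV_{ij}$. Hence $w_i\le2y_i^0+2(J+1)\sum_jV_{ij}$. Now sum over $i$. ∎

**PROPOSITION 3.3.** *Let $K$ be the least power of two above $C(t^2/s+t^{2/3})\ln^3(2m)$, with $C$ large enough. With probability at least $1/2$, Procedure 2.2 gives $\psi(\bar d)-\psi^*\le1/(2t)$. In that event, $\bar d$ is useful whenever the undivided data satisfy $\psi^*<-1$.*

*Proof.* First suppose that the directional derivatives are exact. For every $y\in Y$, the saddle point conditions give

$$\langle\eta_kD_k^Ty^k+p^{k-1},d^k-d^*\rangle\le\tfrac12\big(\|d^*-d^{k-1}\|^2-\|d^*-d^k\|^2-\|d^k-d^{k-1}\|^2\big),\tag{3.1}$$

$$\langle\eta_k(c+D_kd^k)+q^{k-1},y-y^k\rangle\le\sum_j2^{-j}\big(\mathrm{KL}(y,y^{k-2^j})-\mathrm{KL}(y,y^k)-\mathrm{KL}(y^k,y^{k-2^j})\big).\tag{3.2}$$

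Since $\mathrm{KL}(y,y^0)\le\ln(m+1)$, the right sides sum over $k$ to at most $\frac12+(J+1)\ln(m+1)-V$.

Let $\zeta^k=v^k-E^Ty^k$. Given the past, it has mean zero and $\mathbb E\|\zeta^k\|^2\le1/s$. By construction,

$$\eta_kD^Ty^k=\eta_kD_k^Ty^k+p^k-\eta_kQ_k\zeta^k,\qquad\eta_kDd^k=\eta_kD_kd^k+q^k.$$

Choose $y$ with $\langle y,c+D\bar d\rangle=\psi(\bar d)$, and note that $\langle y^k,c+Dd^*\rangle\le\psi^*$. Summing (3.1) and (3.2) yields

$$\Big(\sum_k\eta_k\Big)(\psi(\bar d)-\psi^*)+V\le\tfrac12+(J+1)\ln(m+1)+X-Z,\tag{3.3}$$

where

$$X=\sum_k\big(\langle p^k-p^{k-1},d^k-d^*\rangle+\langle q^k-q^{k-1},y-y^k\rangle\big),\qquad Z=\sum_k\eta_k\langle Q_k\zeta^k,d^k-d^*\rangle.$$

We have $\mathbb EZ=0$, because $\eta_k,Q_k,d^k$ are determined before $v^k$ is sampled.

We next bound the corrections. Since $d^{k-1}\in S_k$, the vector $\eta_kQ_kd^k$ has norm at most $\eta_k\sigma_k\le\theta$. It lies in $S_{k+1}\cap S_k^\perp$, so these vectors are mutually orthogonal. Bessel's inequality, applied to each $e_i$, gives

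$$\sum_k(q_i^k)^2\le\theta^2,\qquad\sum_k\|q^k\|_w^2\le\theta^2\sum_iw_i.\tag{3.4}$$

Let $u^k$ be the unit vector along $Q_kv^k$, or zero if $Q_kv^k=0$. These vectors are also mutually orthogonal. Moreover,

$$|y_i^k-y_i^{k-1}|\le2\sqrt{w_i}\,\Big|\sqrt{y_i^k}-\sqrt{y_i^{k-1}}\Big|.\tag{3.5}$$

Since $v^{k-1}\in S_k$, it follows that

$$\|Q_kv^k\|=\langle u^k,v^k-v^{k-1}\rangle\le2\sigma_k\|Eu^k\|_w+\|\zeta^k\|+\|\zeta^{k-1}\|.$$

A second use of Bessel's inequality gives

$$\sum_k\|p^k\|^2\le8\theta^2\sum_iw_i+8\bar\eta^2\sum_{k=0}^K\|\zeta^k\|^2.\tag{3.6}$$

Summation by parts shows that

$$X=\sum_{k<K}\big(\langle p^k,d^k-d^{k+1}\rangle+\langle q^k,y^{k+1}-y^k\rangle\big)+\langle p^K,d^K-d^*\rangle+\langle q^K,y-y^K\rangle.$$

Young's inequality, (3.4)–(3.6), and Lemma 3.2 now imply

$$\begin{aligned}X&\le2\sum_k\|p^k\|^2+8\sum_k\|q^k\|_w^2+\tfrac18\sum_k\sigma_k^2+\tfrac12+2\theta\\&\le24\theta^2\sum_iw_i+16\bar\eta^2\sum_{k=0}^K\|\zeta^k\|^2+\tfrac14V+\tfrac12+2\theta\\&\le\tfrac12V+1+16\bar\eta^2\sum_{k=0}^K\|\zeta^k\|^2.\end{aligned}$$

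Insert this in (3.3) and take expectations:

$$\mathbb E\Big[\Big(\sum_k\eta_k\Big)(\psi(\bar d)-\psi^*)+\tfrac12V\Big]\le17\Gamma-1.\tag{3.7}$$

If differences with step $h$ are used, the computed iterates satisfy (3.1) and (3.2), for the exact $D_k$ and $q^{k-1}$, up to errors $O(\bar\eta h\sqrt K)$. Nothing else in the argument changes. We take $h$ so small that these errors total at most one. The expectation in (3.7) is then at most $17\Gamma$.

Both terms in (3.7) are nonnegative, so with probability at least $1/2$ their sum is at most $34\Gamma$. In that event $\sum_k\sigma_k^2\le136\Gamma$. Hence at least half of the indices satisfy $\eta_k\ge\min\{\bar\eta,\theta(K/(272\Gamma))^{1/2}\}$, and

$$\psi(\bar d)-\psi^*=O\Big(\Big(\frac{\Gamma}{Ks}\Big)^{1/2}+\frac{\Gamma^{3/2}(J+1)^{1/2}}{K^{3/2}}\Big).$$

Since $t\le2m$, the stated choice of $K$ makes this at most $1/(2t)$. ∎

**PROPOSITION 3.4.** *Procedure 2.3 uses at most $1+\lceil64t^2/s\rceil$ iterations. If $\psi^*<-1$, it returns a useful direction with probability at least $1/2$.*

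*Proof.* The iteration count is immediate. By (2.1), $\|b_i\|\le t$. Each product $\langle b_i,\chi\rangle\langle b_j,\chi\rangle$ has mean $\langle b_i,b_j\rangle$ and subexponential norm $O(t^2)$. For a small enough difference step, Bernstein's inequality and a union bound give, with probability at least $1/2$,

$$|H_{ij}-\langle b_i,b_j\rangle|\le1/100\qquad\text{for all }i,j.$$

In that event the two left sides in (2.2) differ from $\psi(d)$ and $\|d\|^2$ by at most $0.09$ and $0.64$. Thus every solution of (2.2) gives a useful direction.

To see that a solution exists, we use the perceptron argument [12]. Write $d^*=d'+u^*$ with $d'\in S$ and $u^*\perp S$, and start from $u=0$. While some $i$ satisfies $c_i+\langle a_i,d'+u\rangle>\psi^*+1/8$, replace $u$ by the projection of $u-b_i/(8t^2)$ onto the ball of radius $\|u^*\|$ about zero.

For such an $i$ we have $\langle b_i,u-u^*\rangle>1/8$. Each step therefore lowers $\|u-u^*\|^2$ by at least $1/(64t^2)$, and there are at most $64t^2$ steps. At the end $u=-\sum_j\beta_jb_j$ with $\beta$ admissible in Step 3, while $\|d'+u\|\le1$ and $\psi(d'+u)<-7/8$. The error bounds above show that $(d',\beta)$ satisfies (2.2). ∎

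**THEOREM 3.5.** *The upper bounds in Theorem 1.1 hold.*

*Proof.* For (i), take $t=1$, use $d=d^*$, and stop as soon as $\psi^*\ge-1$. By Lemma 3.1 this takes at most $(32\Lambda+1)\lceil m/s\rceil$ iterations.

In general, Step 1 of Algorithm 2.1 costs $O(\Lambda m/(st))$ iterations in total. For (ii), use Procedure 2.2 with

$$t=\lceil t_0\rceil,\qquad t_0=\min\{m^{1/3},(m/s)^{3/5}\}.$$

Each of $m/(st)$, $t^2/s$, and $t^{2/3}$ is then $O(U)$. For (iii), use Procedure 2.3 with $t=\lceil m^{1/3}\rceil$. Lemma 3.1 and Propositions 3.3 and 3.4 complete the proof. ∎

## 4. Lower bounds.

The hard problems consist of $R$ *gates* that must be passed in order. A gate can be passed only after many of its hidden directions have been learned from constraint gradients. The letters $R,K,t$ and the auxiliary notation are redefined in this section.

Fix a smooth even function $B$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$. Fix also a smooth $b\ge0$, supported in $[-1,1]$, with $\sum_{p\in\mathbb Z}b(\tau-p)=1$.

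The variables are a clock $\tau\in\mathbb R$, a slack $z\in\mathbb R$, and a vector $\xi$. Let $K\ge0$, and let $u_p,v_{p,0},\dots,v_{p,K}$, $1\le p\le R$, be orthonormal vectors in $\xi$-space. We call $u_p$ the *key* of gate $p$. Let $\Pi_p$ project onto the span of the vectors of gate $p$, and put

$$\ell_p=v_{p,0}+\sum_{j=1}^KK^{-1/2}v_{p,j},\qquad\mathcal N_p=\operatorname{span}\{u_p,\ell_p\},\qquad\mathcal N=\bigoplus_p\mathcal N_p.$$

Write $\xi^\perp$ for the projection of $\xi$ onto $\mathcal N^\perp$. Define

$$\omega_p(\xi)=B(32\|\Pi_p\xi-u_p-\ell_p\|^2),\qquad\Psi_p(\xi)=\exp\big(-(\langle u_p,\xi\rangle-1)^2-(\langle v_{p,0},\xi\rangle-1)^2\big),$$

with $\omega_p\equiv1$ for $p\le0$ and $\omega_p\equiv0$ for $p>R$. Wherever $\omega_p$ vanishes, so does its gradient. If $1\le p\le R$ and $\omega_p(\xi)>0$, then $\|\Pi_p\xi-u_p-\ell_p\|<1/4$, and hence

$$\langle u_p,\xi\rangle>\tfrac34,\qquad\langle v_{p,j},\xi\rangle>\tfrac1{2\sqrt K}\ \text{ for at least }\tfrac34K\text{ indices }j\ge1.\tag{4.1}$$

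With $\delta=1/(64\|B'\|_\infty)$ and $\lambda=\delta e^{-9}/96$, let

$$\varphi(\tau,\xi)=\int_0^\tau\Big(1-2\sum_{p\in\mathbb Z}b(\tau'-p)\omega_p(\xi)\Big)d\tau'-\delta\sum_{p=1}^RB(\tau-p)\big(\omega_{p-1}(\xi)+\omega_{p+1}(\xi)\big)\Psi_p(\xi),$$

$$F(\tau,\xi)=\varphi(\tau,\hat\xi)+\tfrac\lambda2\|\xi\|^2,\qquad\hat\xi=B(\|\xi\|/\varrho)\,\xi,\qquad\varrho=C_0\sqrt R.$$

The constraints are built from lists of *rows* $r_{p,1},\dots,r_{p,M}$, one list for each gate. Each list is closed under change of sign and satisfies, for some $t\ge1$,

$$r_{p,l}\perp\mathcal N,\qquad\|r_{p,l}\|\le t,\qquad\max_l\langle r_{p,l},\xi\rangle\ge\|\Pi_p\xi^\perp\|\quad\text{for all }\xi.\tag{4.2}$$

Put $T=\lceil C_1\kappa t\rceil$. The absolute constants $C_0,C_1,\kappa\ge1$ are chosen below. For each residue $a$ modulo $4T$ and each $l$, define

$$h_{a,l}(\tau,\xi)=\sum_{1\le p\le R,\ p\equiv a}B\Big(\frac{\tau-p}T\Big)\,T^2\tanh\Big(\frac{\kappa\langle r_{p,l},\xi\rangle}{T^2}\Big).$$

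At a given $\tau$ at most one summand is present. A request for one constraint gradient therefore *concerns* at most one gate. Denote these $4TM$ functions by $h_i$, and append zero functions if more constraints are needed. The hard problem is

$$\min\ F(\tau,\xi)+z\quad\text{s.t.}\quad h_i(\tau,\xi)-z\le0\ \text{ for all }i,\tag{4.3}$$

started at $(\tau,z,\xi)=(0,1,0)$.

The $\omega_p$ depend on mutually orthogonal subspaces. At each $\tau$, at most four indices contribute to $\partial_\tau\varphi$ or to the last sum in $\varphi$. Hence $\|\nabla\varphi\|\le C\sqrt R$ and $\|\nabla^2\varphi\|\le C$. The map $\xi\mapsto\hat\xi$ has first and second derivatives bounded by $C$ and $C/\varrho$, so $\|\nabla^2F\|\le C$. Since $\kappa t\le T$, we also have $\|\nabla^2h_i\|\le C$ and $\|\nabla h_i\|\le CT$. Thus A1 holds with an absolute constant $L_0\ge1$. Finally, $F(0,0)\le0$, $F\ge-2R-3$, and $\max_ih_i\ge0$, so A2 holds with $\Delta=6R$.

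**LEMMA 4.1.** *The constants $C_0,C_1,\kappa$ and an absolute constant $\epsilon_1>0$ can be chosen so that the following holds. Let $\bar h=\max_ih_i(\tau,\xi)$, and suppose that $\mu\ge0$ satisfies*

$$\tfrac12\le\sum_i\mu_i\le2,\qquad\Big\|\nabla F+\sum_i\mu_i\nabla h_i\Big\|\le\epsilon_1,\qquad\sum_i\mu_i(\bar h-h_i)\le\epsilon_1\tag{4.4}$$

*at $(\tau,\xi)$. Then $\omega_R(\hat\xi)>0$.*

*Proof.* Take $\epsilon_1=\lambda/4$. At the given point write $h_i=B_iT^2\tanh\nu_i$, where $B_i\in[0,1]$ and $\nu_i=\kappa\langle r_i,\xi\rangle/T^2$ for the relevant row $r_i$, or for $r_i=0$. By (4.2),

$$k_i:=\langle\nabla_\xi h_i,\xi\rangle=\langle\nabla_\xi h_i,\xi^\perp\rangle=B_iT^2\nu_i\operatorname{sech}^2\nu_i.$$

We have $k_i\ge0$ if $\nu_i\ge0$, and $k_i\ge h_i$ otherwise. Since $\bar h\ge0$, it follows that $\sum_i\mu_ik_i\ge-1$.

(a) *Bounds on $\xi$ and $\xi^\perp$.* Pairing the gradient in (4.4) with $\xi$ gives $\lambda\|\xi\|^2\le C\sqrt R\|\xi\|+1$, with $C$ independent of $C_0$. Choose $C_0$ so that this forces $\|\xi\|<\varrho$. Then $\hat\xi=\xi$ near the point.

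For $1\le p\le R$, the function $\omega_p$ enters $\varphi$ with a nonpositive coefficient, and

$$\langle\nabla\omega_p,\xi^\perp\rangle=64B'\big(32\|\Pi_p\xi-u_p-\ell_p\|^2\big)\,\|\Pi_p\xi^\perp\|^2\le0.$$

At most four $\Psi_p$ are present, and their gradients are bounded. Pairing with $\xi^\perp$ therefore gives $\lambda\|\xi^\perp\|^2+\sum_i\mu_ik_i\le C\|\xi^\perp\|$. Hence

$$\|\xi^\perp\|\le C_2,\qquad\sum_i\mu_ik_i\le C_2,$$

where $C_2\ge1$ is independent of $\kappa$ and $C_1$.

(b) *Gates near the clock.* Take $C_1=16\|B'\|_\infty C_2$. Then $|\nu_i|\le1$ and $|\partial_\tau h_i|\le1/16$. For $0\le\nu\le1$ we have $\nu\operatorname{sech}^2\nu\ge\frac12\tanh\nu$ and $\tanh\nu\ge\nu/2$. The first inequality and the bound for negative $\nu_i$ give $k_i\ge\bar h/2-(\bar h-h_i)$ for all $i$. Thus $\bar h\le4(C_2+1)$. The second inequality and (4.2) then give

$$\|\Pi_q\xi^\perp\|\le8(C_2+1)/\kappa\qquad\text{if }1\le q\le R\text{ and }|\tau-q|\le1.\tag{4.5}$$

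(c) *The clock equation.* The last sum in $\varphi$ and the constraints each contribute at most $1/8$ to the $\tau$-component in (4.4). Hence $\sum_pb(\tau-p)\omega_p\in[1/4,3/4]$. We can therefore label $\lfloor\tau\rfloor$ and $\lfloor\tau\rfloor+1$ as $q,q'$ so that $\omega_q\le3/4$ and $\omega_{q'}\ge1/4$. Necessarily $q\ge1$ and $q'\le R$. If $q>R$, then $q'=R$ and the lemma follows.

(d) *The case $q\le R$.* Put $\xi'=\xi-\Pi_q\xi^\perp$ and $w=\Pi_q\xi'-u_q-\ell_q\in\mathcal N_q$. Since $\omega_q<1$, we have $\|w\|^2+\|\Pi_q\xi^\perp\|^2>1/32$. For large $\kappa$, (4.5) gives $\|w\|\ge1/8$.

Differentiate $F$ along $w$ at $(\tau,\xi')$, noting that $\|\xi'\|<\varrho$. The contribution of $\omega_q$ is nonnegative. The coefficient of $-\Psi_q$ is at least $\delta/4$, and $\langle u_q,w\rangle^2+\langle v_{q,0},w\rangle^2$ lies between $\|w\|^2/2$ and $\|w\|^2$. Also $\|u_q+\ell_q\|\le2$. Consequently,

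$$\Big\langle\nabla_\xi F(\tau,\xi'),\frac w{\|w\|}\Big\rangle\ge\lambda(\|w\|-2)+\frac\delta4\|w\|e^{-\|w\|^2}\ge\lambda.$$

The last inequality is clear for $\|w\|\ge3$, and follows from the choice of $\lambda$ for $1/8\le\|w\|\le3$. By (4.5) and $\|\nabla^2F\|\le C$, the same derivative at $(\tau,\xi)$ is at least $\lambda/2$ once $\kappa$ is large. Every $\nabla_\xi h_i$ is orthogonal to $w$, so this contradicts (4.4). ∎

At an $\epsilon_0$-FJ point of (4.3), the $z$-component of (1.1) gives $|2y_0-1|\le\epsilon_0$. For a small absolute $\epsilon_0$, the numbers $\mu_i=y_i/y_0$ therefore satisfy (4.4).

We regard the output as one more iteration, with empty working set. A successful method must then query a point with $\omega_R(\hat\xi)>0$. The next three propositions use the constants $L_0$ and $\epsilon_0$.

**PROPOSITION 4.2.** *Suppose that $K=0$ or $m\ge CK^{3/2}$. A randomized method that succeeds with probability at least $2/3$ within $N$ iterations has $N\ge\max\{R-1,RK/(2s)\}$. For span methods this holds even if the working sets are chosen with complete knowledge of the problem.*

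*Proof.* For $K=0$, take $h_i\equiv0$, so that one constraint suffices. For $K\ge1$, use the rows $\pm(\sqrt Kv_{p,j}-v_{p,0})$, $1\le j\le K$. They satisfy (4.2) with $t=\sqrt{K+1}$, because

$$\|\Pi_p\xi^\perp\|^2\le\frac1K\sum_{j=1}^K\big(\sqrt K\langle v_{p,j},\xi\rangle-\langle v_{p,0},\xi\rangle\big)^2.\tag{4.6}$$

There are $O(K^{3/2})$ constraints.

Let the $R(K+2)$ gate vectors be the columns of a uniformly random orthonormal frame $W$. We give the method the following information, which determines all its answers.

- After every query, it receives $W^T\xi$.
- For every requested row, it receives the two columns in that row.
- After an iteration, for each $p$ with $\omega_p(\hat\xi)>0$, it receives all columns of gate $p$ and the columns $u_{p\pm1},v_{p\pm1,0}$, whenever these exist.

The columns not yet received are *hidden*. Let $S$ be the span of the queried vectors $\xi$ and the received columns. Given the history and the method's random bits, the law of $W$ is invariant under orthogonal maps fixing $S$ pointwise. If a query adds a unit vector $e\perp S$, then

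$$\mathbb E\|W^Te\|^2\le R(K+2)/(n-2-\dim S).$$

The number of queries is bounded independently of $n$. Hence the sum $Z$ of these quantities $\|W^Te\|^2$ tends to zero in probability as $n\to\infty$.

Let $P$ project onto the current $S$, and put $\Phi=\sum_{v\text{ hidden}}\|Pv\|^2$. We claim that $\Phi\le Z$ throughout if $Z<1$. A query increases $\Phi$ by at most $\|W^Te\|^2$. Receiving a column $v$ removes the term $\alpha=\|Pv\|^2$. By orthogonality of the columns, it adds

$$\sum_{v'\ne v\text{ hidden}}\frac{\langle Pv,Pv'\rangle^2}{1-\alpha}\le\frac{\alpha(\Phi-\alpha)}{1-\alpha}\le\alpha.$$

This proves the claim. Since $\|\hat\xi\|\le2\varrho$, for large $n$ the following holds with probability at least $3/4$: every query has $|\langle v,\hat\xi\rangle|<1/(2\sqrt{K+1})$ for all columns $v$ hidden when it is made. For a span method this holds surely, whatever the working sets, because its queries are orthogonal to the hidden columns.

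In this event, (4.1) shows that $\omega_p(\hat\xi)>0$ requires the key $u_p$ to have been received. So the largest $p$ with $\omega_p(\hat\xi)>0$ at some iteration grows by at most one per iteration. When it first reaches $p$, at least $K/2$ columns $v_{p,j}$, $j\ge1$, must have come from working sets. Each request supplies at most one such column. Success therefore requires $N+1\ge R$ and $sN\ge RK/2$. ∎

The next construction forces a span method to learn the vectors of a gate essentially one after another.

**PROPOSITION 4.3.** *If $K\ge32$ and $m\ge CsK^{5/2}$, a span method that succeeds with probability at least $2/3$ needs at least $RK/256$ iterations.*

*Proof.* Give gate $p$ its key and coordinate vectors $e_{j,a}$, $0\le j\le K$, $1\le a\le s$; we suppress the index $p$. Independently for each gate, choose a uniform index $a_0$ and uniform permutations $\pi_1,\dots,\pi_K$ of $\{1,\dots,s\}$. Put $a_j=\pi_j(a_{j-1})$ and $v_{p,j}=e_{j,a_j}$. With $w_0=1$ and $w_j=\sqrt K$ for $j\ge1$, the two rows labeled $(j,a)$ are

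$$\pm K\big(w_je_{j,a}-w_{j-1}e_{j-1,\pi_j^{-1}(a)}\big),\qquad1\le j\le K.$$

By telescoping along $a_0,a_1,\dots$ and (4.6), they satisfy (4.2) with $t=2K^{3/2}$. There are $O(sK^{5/2})$ constraints.

Say that gate $p$ is *passed* at the first query with $\omega_p(\hat\xi)>0$, with gate $0$ passed at the start. By the span condition and (4.1), the keys force the gates to be passed in order. Call gate $p$ *cheap* if it is passed and both of the following hold:

- at most $Ks/64$ earlier requests concern it;
- at most $K/64$ iterations occur from the passing of gate $p-1$, inclusive, to that of gate $p$, exclusive.

We show that each gate is cheap with probability at most $1/8$. Fix $p$, the other gates, and the method's random bits. Replace $\omega_q$ by zero for all $q\ge p$. The modified problem still satisfies A1 and A2, and the two runs make the same queries up to and including the one that passes gate $p$. We analyze the modified run.

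Call a pair $(a,\pi_j(a))$ a *link*, and call it *true* if $a=a_{j-1}$. We disclose information about gate $p$ as follows.

- When gate $p-1$ is passed, disclose $a_0$ and *open* $u_p$ and $e_{0,a_0}$.
- When a row is requested, open its two coordinates.
- When $e_{j,a}$ with $j<K$ is opened, disclose $\pi_{j+1}(a)$.
- When more than $s/2$ links of a permutation are known, disclose all of it.

Within gate $p$, queries are supported on open coordinates. Thus the disclosed information determines all answers.

Before $a_0$ is disclosed, let $j^*=-1$. Afterwards, let $j^*$ be the number of consecutive true links known, starting from $a_0$. Given the history, each $a_j$ with $j>j^*$ takes any prescribed value with probability at most $2/s$. Indeed, $a_{j^*+1}$ is uniform on at least $s/2$ values and is conditionally independent of the later permutations.

Call a request for $(j,a)$ *lucky* if $a=a_j$ and $j>j^*$ at the start of its iteration. Let $X$ count the lucky requests among the first $\lfloor Ks/64\rfloor$ that concern gate $p$. Then $\mathbb EX\le K/32$.

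If the gate is cheap, the true links known when it is passed arise as follows:

- at most one with the disclosure of $a_0$;
- at most $2X$ from lucky requests;
- at most $K/64$ from other requests, since these add at most one true link per iteration, and none before $a_0$ is disclosed;
- at most $(2Ks/64+1)/(s/2)\le K/16+2$ from fully disclosed permutations.

By (4.1), at least $3K/4-1$ true links must be known. Since $K\ge32$, this forces $X\ge K/4$, which has probability at most $1/8$.

It follows that, with probability at least $3/4$, at most $R/2$ gates are cheap. In $N$ iterations, at most $128N/K$ gates can be passed without being cheap. Success therefore requires $128N/K\ge R/2$. ∎

**PROPOSITION 4.4.** *If $m$ exceeds an absolute constant and the absolute constant $\epsilon_0$ is small enough, a deterministic method needs $\Omega(Rm/s)$ iterations.*

*Proof.* Take $K=1$ and the rows $\pm(v_{p,1}-v_{p,0})$. Then $T$ is an absolute constant, and there are $8T$ functions $h_i$. Make $\nu=\lfloor m/(8T)\rfloor$ copies $h_i^l$ of this family, padding one copy with zero functions. For each gate $p$, allow up to $\beta\nu$ copies to be *defective*, meaning that their rows for gate $p$ are $\pm(0-v_{p,0})$. Here $\beta>0$ is a small absolute constant. Consider

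$$\min\ F+\nu^{-1/2}\sum_lz_l\quad\text{s.t.}\quad h_i^l-\nu^{1/2}z_l\le0\ \text{ for all }i,l,$$

started at $\tau=0$, $\xi=0$, $z_l=\nu^{-1/2}$. Assumptions A1 and A2 hold as before.

At an $\epsilon_0$-FJ point, let $Y_l$ be the total multiplier of copy $l$. The $z$-components of (1.1) and the Cauchy–Schwarz inequality give

$$\sum_l|Y_l-y_0/\nu|\le\epsilon_0,$$

and so $|2y_0-1|\le\epsilon_0$. At most $4T$ gates satisfy $|\tau-p|<2T$. The copies defective at one of them carry total multiplier at most $4T\beta+\epsilon_0$, and all $\nabla h_i^l$ are bounded by an absolute constant. Discard these copies, add the multipliers of corresponding constraints in the others, and divide by $y_0$. For small $\beta$ and $\epsilon_0$ this gives (4.4). Hence $\omega_R(\hat\xi)>0$.

We now build the problem while the method runs, in a dimension exceeding the number of queries and vectors involved. Fix $u_1$ and all $v_{p,0}$ at the start. Every later vector is chosen orthogonal to the earlier vectors and to all queries so far, including the current one.

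Choose $u_{p+1}$ when a query first has $\omega_p(\hat\xi)>0$. While $v_{p,1}$ is unchosen, answer each request concerning gate $p$ by declaring its copy defective at $p$. When this would exceed the allowance $\beta\nu$, choose $v_{p,1}$ instead and declare all remaining copies intact at $p$. After the output, choose the missing vectors in the same way and declare all undecided copies intact.

The answers agree with the final problem. Indeed, before $v_{p,1}$ is chosen, all queries are orthogonal to it, so intact and defective copies have equal values and $\omega_p$ vanishes. Before $u_p$ is chosen, $\omega_p$ and the coefficient of $\Psi_p$ vanish, together with their gradients.

By (4.1), success requires every key to have been chosen, every gate to have been passed, and hence every $v_{p,1}$ to have been chosen before the output. So each gate received more than $\beta\nu$ requests, and $sN\ge\beta\nu R$. ∎

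*Proof of Theorem 1.1.* The upper bounds are Theorem 3.5. For the lower bounds, replace each function $h$ of a hard problem by $(L\rho^2/L_0)h(x/\rho)$, where $\rho=L_0\epsilon/(L\epsilon_0)$. The new gradients are $L$-Lipschitz, and $\epsilon$-FJ points correspond exactly to $\epsilon_0$-FJ points of the original problem. The gap is at most $6RL_0\epsilon^2/(L\epsilon_0^2)$, so we may take $R=\Theta(\Lambda)$ with $R\ge2$.

Proposition 4.2 with $K=0$ gives $\Omega(\Lambda)$ for all three classes. With the largest admissible $K$, it gives $\Omega(\Lambda m^{2/3}/s)$, and Proposition 4.3 gives $\Omega(\Lambda(m/s)^{2/5})$ for span methods. Proposition 4.4 gives (i). Whenever $m$ or $m/s$ is too small for one of these constructions, the claimed bound follows from $\Omega(\Lambda)$. ∎

The same arguments cover very large $m$ when the constraint gradients are bounded.

**COROLLARY 4.5.** *In addition to the hypotheses of Theorem 1.1, suppose that $\|\nabla g_i\|\le G$ everywhere, where $G$ is known and $\gamma:=G/\epsilon\ge C$. Then* (ii) *and* (iii) *hold with $m^{2/3}$ replaced by $\min\{m^{2/3},\gamma^2\}$ and $(m/s)^{2/5}$ replaced by $\min\{(m/s)^{2/5},\gamma^{2/3}\}$.*

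*Proof.* The constraint gradients in (4.3) are $O(t)$. For the lower bounds, restrict $K$ further so that $t$ is at most a small multiple of $\gamma$.

For the upper bounds, let $t_0$ be as in Theorem 3.5 in case (ii), and let $t_0=m^{1/3}$ in case (iii). If $\gamma\le t_0$, omit Step 1 of Algorithm 2.1 and take $\tilde a_i=0$ for $i\ge1$. Then (2.1) holds with $t=\lceil\gamma\rceil$, and Propositions 3.3 and 3.4 give the claim. If $\gamma>t_0$, use the original algorithm. Its bound has the required order because $m/(st_0)$ equals $t_0^2/s$ when $t_0=m^{1/3}$, and equals $t_0^{2/3}$ when $t_0=(m/s)^{3/5}$. ∎

## 5. Conclusion.

We have determined the worst-case exchange between working set size and iteration count in the model of section 1. The result is exact in order for deterministic and general randomized methods, and exact up to $\ln^3(2m)$ for span methods. At every approximate FJ point of the hard problems, $y_0$ is close to $1/2$, so the difficulty is not caused by abnormal multipliers.

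The results concern derivative information. The algorithms store old gradients of all constraints and do not reduce the size of the linear algebra. They may evaluate constraints slightly outside $\mathcal F$, and Procedure 2.3 uses many evaluations and an exhaustive search. We report no numerical experiments. The hard problems have large dimension and satisfy the Mangasarian–Fromovitz condition, but they need not satisfy the boundedness and linear independence hypotheses of [20].

One case remains open. If a general randomized method is limited to $O(1)$ evaluations per iteration, Theorem 1.1 determines its complexity up to logarithms for $s\le m^{4/9}$. For larger $s$, we know only that it lies between the bounds in (iii) and (ii).
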